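\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\score}{score}

\begin{document}

\title{Recovering the dialects of an arbitrary monotonic mixture at the planted biclique threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monotonic mixture describes a set of files by the messages that parsers emit on them.
Each dialect in the mixture has a set of required messages and obeys one further condition:
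adding a message never makes a pattern more likely.

This paper shows that this condition is enough to recover the required messages efficiently.
For $n$ messages and dialects of weight at least $w$, we give a polynomial time algorithm that reads about $w^{-2}$ files,
proposes no more dialects than are present,
and finds the required messages of every file with about $w^{-\varepsilon}$ errors.
From about $w^{-1}n^{\varepsilon}$ files it makes about $\sqrt n$ errors.
Neither independence nor separation is assumed, and recovery is exact when the dialects are separated.
Under the bipartite planted clique conjecture, no efficient algorithm is polynomially below both $w^{-2}$ files and $\sqrt n$ errors.

We also show that required messages are determined up to logarithmically many errors.
That accuracy is attainable in quasi-polynomial time even if most of the files are arbitrary,
and a statistical query lower bound matches the tradeoff between accuracy and time.
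\end{abstract}

\section{Introduction}

A file that is handed to a collection of parsers leaves behind a pattern of warnings, errors and other messages.
Robinson, Altman, Lam and Li \cite{RALL} proposed to sort files into \emph{dialects} by these patterns.
A dialect has certain required messages, and the remaining messages are noise.
To avoid fitting a mixture of independent distributions with hundreds of features,
they kept only one consequence of their independence model, namely that probability decreases as messages are added.
They gave a greedy algorithm that writes a table of pattern counts as a sum of such monotonic terms.

A format analyst needs the terms to reflect the dialects that generated the files.
This does not follow from decomposing the table.
Suppose that there is a single dialect, in which $n$ messages occur independently with probability $1/2$.
One file's pattern contains another's with probability $(3/4)^n$,
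so the patterns in a dataset of subexponential size are almost certainly incomparable.
Any monotonic decomposition over the observed patterns then has one term per file.
Nor can we estimate the distribution first,
because learning even one monotonic distribution takes exponentially many samples \cite{RV}.
It is therefore natural to ask how much monotonicity determines about the dialects,
and how much of this can be computed from a dataset of reasonable size.

\subsection{Contributions}

This paper answers both questions.
Throughout, $w$ is a lower bound on the weights of the dialects sought,
and error is the number of messages on which two sets differ.

Theorem \ref{thm:ambiguity} shows that any two monotonic decompositions of a distribution have the same required messages up to a logarithmic error.
The bound on the average error is sharp.

Our main result, Theorem \ref{thm:main}, is an algorithm for \emph{every} monotonic mixture.
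The required sets may be nested, overlapping or nearly equal, and the noise may be strongly dependent.
The algorithm is not told the number of dialects, and the number that it reports is a lower bound on the true one.
Corollary \ref{cor:phase} shows that, at the level of exponents,
it works in the entire range that is not ruled out by the conjectured hardness of finding one biclique planted in a uniformly random matrix.
In this sense the general nonparametric problem is no harder than its simplest instance.

Finally, Theorem \ref{thm:robust} obtains error $O(tw^{-1/t})$ in time $(n/w)^{O(t)}$
even when all files outside the dialect come from an arbitrary distribution.
At $t\approx\ln(1/w)$ this is the best accuracy that any amount of data allows.
Theorem \ref{thm:sq} shows that the tradeoff cannot be improved by statistical query algorithms.
These two theorems are proved in the Appendix, Section \ref{sec:appendix}.

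\subsection{Limitations}

Our algorithms solve semidefinite programs of large polynomial size.
They establish what is computable, and we report no experiments.

We take monotonicity to hold over all message patterns, as it does in the statistical model of \cite{RALL},
and not merely over the observed ones.
Required messages must always occur, and $w$ must be supplied.

The optimality in Corollary \ref{cor:phase} is conditional on a standard conjecture and ignores subpolynomial factors.
Theorem \ref{thm:sq} is unconditional but concerns a restricted class of algorithms.
Theorem \ref{thm:robust} uses about $w^{-3}$ files, and we do not know whether $w^{-2}$ would suffice there.

\subsection{Related work}

The model comes from \cite{RALL}, which builds on \cite{RLAH}.
The guarantees in \cite{RALL} concern a refinement order on the decompositions of a given function.
They do not address recovery from samples.

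Algorithms for mixtures of product distributions or of subcubes \cite{FOS,CM} depend on independence.
General methods for clustering and list-decodable mean estimation \cite{CSV,HL,KSS} replace independence by bounds on directional moments.
Theorem \ref{thm:robust} has the same form as the tradeoff in \cite{KSS}, but dialects obey no useful moment bounds.
For instance, the average of the uniform distribution and the point mass at the empty pattern is a single dialect.
Its variance in one direction is at least $n/16$, which makes those guarantees vacuous.

The closest results concern planted cliques against an adversary who deletes edges \cite{FK}.
Buhai, Kothari and Steurer \cite{BKS} find a short list containing a planted clique of size $n^{1/2+\varepsilon}$.
G\"obel, Ruff and Schiller \cite{GRS} recover many randomly placed cliques of size above $\sqrt{n\log n}$.
Disjoint planted bicliques are treated in \cite{Ames}.
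Our required sets are arbitrary, and we resolve them at distances far below $\sqrt n$.
We know of no earlier recovery guarantee for monotonic mixtures.

Several tools are borrowed.
Lemma \ref{lem:moment} is a version of the certificates in \cite{BKS,DKKPP}.
Describing a hypothesis by a few samples is the idea of sample compression \cite{LW}.
Theorem \ref{thm:robust} uses the rounding method of \cite{KKK,RY} and repeatedly shrinks a radius as in \cite{CSV,KSS}.
Theorem \ref{thm:sq} follows the moment matching method of \cite{DKS,CM}.
Inequality \eqref{eq:spread} is the spread condition from the study of sunflowers \cite{ALWZ}.
The main new steps are Lemma \ref{lem:key}, which controls arbitrary overlaps among the required sets,
and its combination with Lemma \ref{lem:chain}, which removes any need for separation.

\section{Statistical model of dialects and their ambiguity}
\label{sec:model}

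The messages are $[n]=\{1,\dotsc,n\}$, and a \emph{message pattern} is a set $x\subseteq[n]$.
We identify sets with their indicator vectors.
The distance between sets $c$ and $c'$ is $|c\sd c'|$.

\begin{definition}
A \emph{dialect} with \emph{required set} $R$ is a probability distribution $\mu$ on the patterns that contain $R$,
such that $\mu(x)\ge\mu(x')$ whenever $R\subseteq x\subseteq x'$.
A \emph{monotonic mixture} is a distribution
\begin{equation*}
  P=\sum_{i=1}^k w_i\mu_i ,
\end{equation*}
in which $w_i>0$ and $\mu_i$ is a dialect with required set $R_i$.
\end{definition}

This is a monotonic decomposition of $P$ over the power set, in the sense of \cite[Def.~2]{RALL}.
A file $a$ is drawn by choosing a dialect according to the weights and then a pattern $x_a$ from that dialect.
Only $x_a$ is observed.
We write $R(a)$ for the required set of the chosen dialect.

The following lemma is the only property of dialects that our upper bounds use.

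\begin{lemma}
\label{lem:coupling}
A pattern $x$ from a dialect with required set $R$ can be generated together with a vector $A$,
which is zero on $R$ and consists of independent uniform signs elsewhere, so that
\begin{equation}
  \label{eq:coupling}
  R\subseteq x\subseteq R\cup\{j:A_j=1\}.
\end{equation}
Consequently, for every fixed set $c$ and all $\delta,\Lambda>0$,
\begin{align}
  \Pr(c\subseteq x)&\le 2^{-|c\setminus R|}, \label{eq:spread}\\
  \Pr\bigl(\ip{A}{c}>\delta|c\setminus R|+\Lambda\bigr)&\le e^{-2\delta\Lambda}. \label{eq:tail}
\end{align}
\end{lemma}
\begin{proof}
Reveal the messages outside $R$ in order.
Given the earlier ones, message $j$ has conditional probability $p_j\le1/2$,
because deleting $j$ is an injection on the patterns containing $j$ that preserves the earlier messages and does not lower probability.
Take independent uniform $\xi_j\in[0,1]$.
Include $j$ in $x$ if $\xi_j\le p_j$, and let $A_j=1$ if $\xi_j\le1/2$ and $A_j=-1$ otherwise.
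This gives \eqref{eq:coupling}, and hence \eqref{eq:spread}.
Since $\E e^{2\delta\ip{A}{c}}\le e^{2\delta^2|c\setminus R|}$, Markov's inequality gives \eqref{eq:tail}.
\end{proof}

\subsection{How far two decompositions can differ}

Monotonic decompositions are not unique \cite[Ex.~1]{RALL}, but their required sets cannot be far apart.

\begin{theorem}
\label{thm:ambiguity}
Suppose that $P=\sum_{i=1}^kw_i\mu_i=\sum_{j=1}^{k'}w'_j\mu'_j$ are two monotonic decompositions, with required sets $R_i$ and $R'_j$.
Draw $x$ from $P$, and draw its dialects $I$ and $J$ in the two decompositions from their conditional distributions given $x$.
Then
\begin{equation*}
  \E|R_I\sd R'_J|\le H(I\mid J)+H(J\mid I)\le\log_2(kk'),
\end{equation*}
where $H$ is entropy in bits.
Moreover, each $R_i$ is within $\log_2(k'^2/w_i)$ of some $R'_j$.
\end{theorem}
\begin{proof}
If $I=i$ then $R_i\subseteq x$.
Applying \eqref{eq:spread} to $\mu'_j$ yields
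\begin{equation*}
  |R_i\setminus R'_j|\le-\log_2\Pr(I=i\mid J=j),
\end{equation*}
and the same holds with the decompositions exchanged.
Averaging proves the first claim.
For the second, choose $j$ with $\Pr(J=j\mid I=i)\ge1/k'$, so that also $\Pr(I=i\mid J=j)\ge w_i/k'$.
\end{proof}

\begin{example}
\label{eg:sharp}
The uniform distribution is one dialect with no required messages.
Now take disjoint sets $B_1,\dotsc,B_q$ of size $d$, and classify a pattern by the first $B_i$ that it contains, if any.
The uniform distribution on class $i$ is a dialect with required set $B_i$,
and the unclassified patterns form a dialect with empty required set.
For $q=d2^d$, the expected size of the required set is at least $d(1-e^{-d})$, while $\log_2(q+1)=d+O(\log d)$.
The first bound in Theorem \ref{thm:ambiguity} is therefore asymptotically sharp.

For $q=1$, we see that \emph{every} set of size $d$ is the required set of a dialect of weight $w=2^{-d}$ in the same distribution.
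No amount of data can give error $o(\log(1/w))$.
\end{example}

\section{Recovery results}
\label{sec:results}

In each statement below, $t$ is a positive integer and $C$ is a sufficiently large absolute constant.

\subsection{Arbitrary monotonic mixtures}

\begin{theorem}
\label{thm:main}
Suppose that $2N$ files are drawn independently from a monotonic mixture of $k$ dialects, each of weight at least $w$.
Let $\ell=\lceil20\ln(2nN)\rceil$, and assume that either
\begin{enumerate}
\item[(a)] $N\ge\ell^{Ct}w^{-2}$ and $\rho=C\ell^3tw^{-1/t}$, or
\item[(b)] $N\ge8t\ell\, n^{1/(2t)}w^{-1}$ and $\rho=\ell^{Ct}\sqrt n$.
\end{enumerate}
There is an algorithm that, given the patterns, $w$ and $t$, runs in time $(nN)^{O(t)}$ and assigns a candidate set $\widehat R(a)$ to each file $a$.
With probability at least $1-1/(nN)$, every dialect occurs among the files,
there are at most $k$ distinct candidates, and
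\begin{equation*}
  |\widehat R(a)\sd R(a)|\le\rho\quad\text{for every file }a.
\end{equation*}
\end{theorem}

The proof occupies Section \ref{sec:methodology}.
Since the algorithm sees only the patterns,
the bound on the number of candidates holds for the smallest $k$ among all decompositions with weights at least $w$.

\begin{corollary}
\label{cor:exact}
If in addition the required sets are at pairwise distance greater than $2\rho$,
then with probability at least $1-2/(nN)$ we recover exactly the number of dialects, the partition of the files, and all required sets.
\end{corollary}
\begin{proof}
Files of different dialects receive different candidates.
As there are at most $k$ candidates, each dialect receives exactly one.
By event (E1) in Section \ref{sec:key}, each dialect has at least $4\ell$ files.
By \eqref{eq:spread}, intersecting their patterns gives the required sets, except with probability $kn2^{-4\ell}\le1/(nN)$.
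\end{proof}

\subsection{The threshold for efficient recovery}

A uniformly random matrix with a planted block of ones is essentially a sample from two dialects, each with uniform noise \cite{FGRVX}.
The \emph{bipartite planted clique conjecture} \cite[Conj.~2.3]{BB} concerns this case.
It states that if $M$ and $n$ are polynomially related, $k_1=o(\sqrt M)$ and $k_2=o(\sqrt n)$,
then no polynomial time algorithm distinguishes a uniform $M\times n$ Boolean matrix
from one in which a random $k_1\times k_2$ submatrix has been set to ones.

\begin{corollary}
\label{cor:phase}
Fix $\alpha>0$, $\beta>1$ and $\gamma>0$, and let $w=n^{-\alpha}$ and $N=\lceil w^{-\beta}\rceil$.
Consider the task of estimating, with probability $1-o(1)$, the required set of each of $2N$ files to within $n^\gamma$,
for every monotonic mixture with weights at least $w$.
\begin{enumerate}
\item If $\beta>2$ or $\gamma>1/2$, it can be solved in polynomial time.
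\item If $\beta<2$ and $\gamma<1/2$, it cannot, unless the bipartite planted clique conjecture is false.
\end{enumerate}
\end{corollary}

For $\beta<1$, a dialect of weight $w$ is unlikely to appear in the data at all.

\begin{proof}
The first claim is Theorem \ref{thm:main} with a large constant $t$.

For the second, let $M=\lceil N\ln n\rceil$, $k_1=\lceil wM\rceil=o(\sqrt M)$ and $k_2=\lceil3n^\gamma\rceil=o(\sqrt n)$.
Run the algorithm on $2N$ distinct random rows of the matrix.
If nothing is planted, they are drawn from one dialect with empty required set, so all estimates have size at most $n^\gamma$.
Otherwise the number of planted rows selected is hypergeometric,
and so is within total variation distance $O(N/M)=o(1)$ of binomial \cite{DF}.
Up to this error, the rows are drawn from two dialects, of weights $k_1/M\ge w$ and $1-k_1/M$.
Since $wN\to\infty$, the first dialect appears, and some estimate has size at least $2n^\gamma$.
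This distinguishes the two cases with probability $1-o(1)$.
\end{proof}

\subsection{Optimal accuracy and malicious files}

With more files, the logarithmic factors in the error can be removed, and nothing need be assumed about the files outside the dialect.

\begin{theorem}
\label{thm:robust}
Let $w\le1/2$ and $t\le1+\ln(1/w)$.
There is an algorithm that draws at most $C^tw^{-3}\ln^2(n/w)$ files from an arbitrary distribution $P$,
runs in time $(n/w)^{O(t)}$, and outputs $O(w^{-1}\ln(1/w))$ sets.
For every dialect $\mu$ with $P\ge w\mu$ pointwise,
one of these sets is within $Ctw^{-1/t}$ of the required set of $\mu$, with probability at least $1-w/10$.
\end{theorem}

For $t=\lceil\ln(1/w)\rceil$ the error is $O(\log(1/w))$, which is optimal by Example \ref{eg:sharp}.
New files can then be classified by Lemma \ref{lem:score} below.

A \emph{statistical query algorithm} with tolerance $\tau$ accesses $P$ only by choosing functions $f$ from patterns to $[-1,1]$
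and receiving arbitrary values within $\tau$ of $\E_Pf$.

\begin{theorem}
\label{thm:sq}
Let $d$ be an integer with $2t\le d\le tw^{-1/t}/700$ and $8d^2\le n$.
Suppose that a statistical query algorithm makes at most $Q$ queries of tolerance $\tau$ and outputs at most $Q'$ sets.
Suppose that for every mixture of two dialects of weights $w$ and $1-w$,
with probability at least $1/2$, each required set is within $d/4$ of an output.
Then
\begin{equation*}
  Q/\tau+Q'\ge\tfrac12\bigl(n/(2d^2)\bigr)^t .
\end{equation*}
\end{theorem}

Thus, when $w\ge n^{-O(1)}$, $w^{-1/t}\ge1400$ and $tw^{-1/t}\le n^{0.49}$,
a large constant times $tw^{-1/t}$ is attainable as the error in time $n^{O(t)}$,
while a small constant times $tw^{-1/t}$ has statistical query complexity $n^{\Omega(t)}$.

\section{Detailed methodology}
\label{sec:methodology}

The files of a dialect and its required messages form a block of ones, or \emph{biclique}, in the file-message matrix.
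Our algorithm looks for bicliques greedily, from the most messages to the fewest, and sets aside the files that it has explained.
The search uses a convex relaxation, which creates two difficulties.
A relaxed solution might blend many overlapping dialects and resemble none of them.
Lemma \ref{lem:key} rules this out.
A candidate might also fit the noise in particular files, causing them to be set aside before their dialect is found.
We prevent this by using only candidates that are intersections of a few files from a second sample.
Lemma \ref{lem:chain} shows that such candidates suffice.

\subsection{Scoring a candidate against a file}

\begin{definition}
The \emph{score} of a set $c$ on a pattern $x$ is $\score(c,x)=|c|-4|c\setminus x|$.
The \emph{vote} of a file in a list of sets is a member with the highest score on its pattern.
A set $c$ is \emph{$\Lambda$-typical} for a file with pattern $x$ and required set $R$ if
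\begin{equation*}
  |c\setminus x|\ge\tfrac38|c\setminus R|-\Lambda .
\end{equation*}
\end{definition}

\begin{lemma}
\label{lem:score}
Consider a file with pattern $x$ from a dialect with required set $R$.
\begin{enumerate}
\item A fixed set is $\Lambda$-typical with probability at least $1-e^{-\Lambda}$.
\item Every $c$ has $\score(c,x)\ge|R|-3|c\sd R|$.
\item Every $\Lambda$-typical $c$ has $\score(c,x)\le|R|-\frac12|c\sd R|+4\Lambda$.
\item If all members of a list are $\Lambda$-typical and one is within $r$ of $R$, then the vote is within $6r+8\Lambda$ of $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:coupling}, $|c\setminus x|\ge(|c\setminus R|-\ip{A}{c})/2$.
The first claim is therefore \eqref{eq:tail} with $\delta=1/4$ and with $2\Lambda$ in place of $\Lambda$.
Next write $|c|=|R|-|R\setminus c|+|c\setminus R|$.
The second claim follows from $|c\setminus x|\le|c\setminus R|$, and the third from typicality.
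Comparing these two bounds gives the fourth.
\end{proof}

\subsection{Relaxed bicliques}
\label{sec:sos}

Take files $1,\dotsc,N$ and let $m=\lceil wN/2\rceil$.
For a subset $S$ of these files and an integer $s$, let $\cB(S,s)$ be the system of equations
\begin{gather*}
  y_j^2=y_j,\qquad z_a^2=z_a,\qquad \sum_{j=1}^ny_j=s,\qquad \sum_{a=1}^Nz_a=m,\\
  y_jz_a=0\ \text{ if }j\notin x_a,\qquad z_a=0\ \text{ if }a\notin S.
\end{gather*}
Its solutions are the bicliques with $s$ messages and $m$ files from $S$.
For a vector $y$ and a set $c$, we write $|y\setminus c|=\sum_{j\notin c}y_j$ and $|c\setminus y|=\sum_{j\in c}(1-y_j)$,
and $|y\sd c|$ for their sum.

We use the sum-of-squares relaxation of this system; see \cite{FKP}.
For polynomials $p$ and $q$, write $p\equiv q$ if $p-q$ is a sum of polynomial multiples of the equations,
and $p\preceq q$ if $q-p$ is such a sum plus a sum of squares.
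All terms must have degree at most $C_0t$, for a large even constant $C_0$.
A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials of that degree,
with $\pE1=1$ and $\pE p\le\pE q$ whenever $p\preceq q$.
Evaluation at a solution is an example.
Semidefinite programming finds a pseudo-expectation, or shows that there is none, in time $(nN)^{O(t)}$.

We need the following standard rules.
Whenever we multiply $O(t)$ relations, each has bounded degree, so the limit $C_0t$ is respected.
\begin{itemize}
\item The polynomials $y_j$, $1-y_j$, $z_a$ and $1-z_a$ are $\succeq0$, and this property is preserved by sums and products.
  Factoring $q^r-p^r$ shows that $0\preceq p\preceq q$ implies $p^r\preceq q^r$.
\item Nonnegative polynomials in one variable, and nonnegative homogeneous polynomials in two, are sums of squares.
  In particular, convexity gives
  \begin{equation}
    \label{eq:tangent}
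    q^{2t}+2tq^{2t-1}(p-q)\preceq p^{2t}.
  \end{equation}
\item For $p$ of bounded degree, let $\|p\|=(\pE p^{2t})^{1/(2t)}$.
  Then $\pE p\le\|p\|$ by \eqref{eq:tangent}, and $\pE p^t\le\|p\|^t$ by the Cauchy--Schwarz inequality.
  If $0\preceq p\preceq q$, then $\|p\|\le\|q\|$.
  Optimizing $(p+q)^{2t}\preceq\lambda^{1-2t}p^{2t}+(1-\lambda)^{1-2t}q^{2t}$ over $0<\lambda<1$ gives $\|p+q\|\le\|p\|+\|q\|$.
\end{itemize}

Let $\bar z_a=\pE z_a$, and call $a$ a \emph{pivot} if $\bar z_a>0$.
Pivots belong to $S$, and the numbers $\bar z_a/m$ form a probability distribution on them.
Each pivot defines a vector $\bar y^a=\pE[z_ay]/\bar z_a$ in $[0,1]^n$ whose entries sum to $s$.

\begin{remark}
As is customary, we treat semidefinite programs as solved exactly.
All certificates below have coefficients of magnitude $(nN)^{O(t)}$, and the final estimates have slack.
It is therefore enough to solve the programs to an exponentially small error and to ignore pivots with $\bar z_a<(2nN)^{-10}$.
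\end{remark}

\begin{lemma}
\label{lem:moment}
Suppose that $B$ is an $M\times M'$ matrix with zeros in prescribed positions and independent uniform signs elsewhere.
For $h>0$, the following holds with probability at least $1-2M'^{2t}e^{-h^2/(2M)}$.
Let $v_j^+,v_j^-$ be any polynomials satisfying $v_j^\pm\succeq0$ and $v_j^++v_j^-\preceq1$ in bounded degree.
Put $v=v^+-v^-$ and $W=\sum_j(v_j^++v_j^-)$.
Then the rows $B_a$ satisfy
\begin{equation*}
  \sum_{a=1}^M\ip{B_a}{v}^{2t}\preceq M(2tW)^t+hW^{2t}.
\end{equation*}
\end{lemma}
\begin{proof}
Expand the left side as $\sum_J\beta_Jv^J$ over tuples $J=(j_1,\dotsc,j_{2t})$,
where $v^J=v_{j_1}\dotsm v_{j_{2t}}$ and $\beta_J=\sum_aB_{aj_1}\dotsm B_{aj_{2t}}$.
Call $J$ even if every index occurs in it an even number of times.
If $J$ is not even, then $\beta_J$ is a sum of at most $M$ independent uniform signs.
By Hoeffding's inequality, all these $|\beta_J|$ are at most $h$ with the stated probability.

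Let $\bar v=v^++v^-$.
Expanding the products shows that $\pm v^J\preceq\bar v^J$.
Hence the tuples that are not even contribute at most $h\sum_J\bar v^J=hW^{2t}$.
An even tuple has $|\beta_J|\le M$ and is constant on the pairs of some perfect matching of its positions.
There are at most $(2t)^t$ matchings, so the even tuples contribute at most $M(2t)^t(\sum_j\bar v_j^2)^t$.
Finally, $\bar v_j^2\preceq\bar v_j$.
\end{proof}

\subsection{A relaxed biclique reveals a dialect}
\label{sec:key}

We now work under the hypotheses of Theorem \ref{thm:main}.
Divide the files into $N$ \emph{search files}, on which the systems $\cB(S,s)$ are built, and $N$ \emph{reference files}.
Set
\begin{equation*}
  \delta=\frac1{100\ell},\qquad
  \eta=\begin{cases}\delta^{-1}t(2/w)^{1/t}&\text{in case (a)},\\ 2\delta^{1-2t}\sqrt{t\ell n}&\text{in case (b)},\end{cases}\qquad
  \theta=20\ell(50\ell^2+\eta).
\end{equation*}
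Then $57\theta\le\rho$ for large $C$.
We may assume $\theta\le n$, since otherwise the empty set is an adequate candidate for every file.

Attach to each file $a$ the vector $A_a$ of Lemma \ref{lem:coupling},
and let $A$ be the matrix formed by these vectors for the search files.
The algorithm does not know $A$.
We will assume the following events.
\begin{enumerate}
\item[(E1)] Each dialect has at least $m\ge4\ell$ files in each half.
\item[(E2)] $\ip{A_b}{R(a)}\le\delta|R(a)\setminus R(b)|+50\ell^2$ for all search files $a$ and $b$.
\item[(E3)] The conclusion of Lemma \ref{lem:moment} holds for $A$ with $h=\sqrt{t\ell N}$, and for its transpose with $h=\sqrt{t\ell n}$.
\item[(E4)] For every set of at most $\ell$ reference files, the intersection of their patterns is $\ell^2$-typical for every file outside that set.
  The empty intersection is $[n]$.
\end{enumerate}
In both cases $wN\ge8\ell$, so $k\le N$, and by the Chernoff bound (E1) fails with probability at most $2Ne^{-\ell}$.
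For the other events, condition on the dialects of the files, and recall that $2nN\le e^{\ell/20}$.
By \eqref{eq:tail}, (E2) fails with probability at most $N^2e^{-\ell}$.
By Lemma \ref{lem:moment}, (E3) fails with probability at most $2e^{-2\ell/5}$.
By Lemma \ref{lem:score} and the independence of the files, (E4) fails with probability at most $(2N)^{\ell+1}e^{-\ell^2}$.
The total is at most $5e^{-2\ell/5}\le1/(2nN)$.

\begin{lemma}
\label{lem:key}
Suppose that $|R(a)|\le s+8\theta$ for every $a\in S$.
Then every pseudo-expectation for $\cB(S,s)$ has a pivot $a$ with
\begin{equation*}
  |\bar y^a\setminus R(a)|\le\theta/(2\ell).
\end{equation*}
\end{lemma}
\begin{proof}
The idea is to compare $y$ with the average of the required sets of the selected files.
Define
\begin{equation*}
  u_j=\frac1m\sum_{a:\,j\in R(a)}z_a,\qquad v_j^+=y_j(1-u_j),\qquad v_j^-=(1-y_j)u_j .
\end{equation*}
We have $0\preceq u_j\preceq1$ and $1-v_j^+-v_j^-=y_ju_j+(1-y_j)(1-u_j)$.
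Thus Lemma \ref{lem:moment} applies, with $v=y-u$.
Let
\begin{equation*}
  T=\sum_jv_j^+\equiv\frac1m\sum_az_a|y\setminus R(a)|,\qquad
  W=\sum_j(v_j^++v_j^-)\equiv\frac1m\sum_az_a|y\sd R(a)|.
\end{equation*}
Since $W-2T=\sum_j(u_j-y_j)\equiv\frac1m\sum_az_a(|R(a)|-s)$, the hypothesis gives
\begin{equation}
  \label{eq:WT}
  0\preceq W\preceq2T+8\theta .
\end{equation}

If $A_{bj}=-1$, then $j\notin x_b$ by \eqref{eq:coupling}, and so $z_by_j\equiv0$.
It follows that $z_b|y\setminus R(b)|\equiv z_b\ip{A_b}{y}$.
Substituting $y=u+v$, we obtain
\begin{equation*}
  T\equiv\frac1{m^2}\sum_{a,b}z_az_b\ip{A_b}{R(a)}+F,\qquad\text{where }F=\frac1m\sum_bz_b\ip{A_b}{v}.
\end{equation*}
The inequality $|R(a)\setminus R(b)|\preceq|R(a)\setminus y|+|y\setminus R(b)|$ holds message by message.
Together with (E2), it yields
\begin{equation}
  \label{eq:TW}
  0\preceq T\preceq\delta W+50\ell^2+F .
\end{equation}
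We bound $F$ by taking moments over files in case (a), and over messages in case (b).

\begin{itemize}
\item Case (a): Apply \eqref{eq:tangent} with $p=\ip{A_b}{v}$ and $q=F$, multiply by $z_b/m$, and sum over $b$.
  The terms containing $p-q$ cancel, so by (E3),
  \begin{equation*}
    F^{2t}\preceq\frac1m\sum_bz_b\ip{A_b}{v}^{2t}\preceq\frac1m\sum_b\ip{A_b}{v}^{2t}
    \preceq\frac2w(2tW)^t+\frac{\sqrt{t\ell N}}mW^{2t}.
  \end{equation*}
  The last coefficient is at most $2\sqrt{t\ell}/(w\sqrt N)\le(\delta/2)^{2t}$, by the assumption on $N$.
  Taking roots and using the inequality of arithmetic and geometric means,
  \begin{equation*}
    \|F\|\le\sqrt{2t(2/w)^{1/t}\|W\|}+\tfrac\delta2\|W\|\le\delta\|W\|+\eta .
  \end{equation*}

\item Case (b): Write $F=\sum_j\phi_jv_j$ with $\phi_j=\frac1m\sum_bz_bA_{bj}$.
  The one-variable inequalities $\pm\phi_j\preceq\delta+\delta^{1-2t}\phi_j^{2t}$, multiplied by $v_j^\pm$, give
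  $F\preceq\delta W+\delta^{1-2t}\sum_j\phi_j^{2t}$.
  Apply (E3) to the transpose of $A$ and the vector $z$.
  Since $m\ge2tn^{1/(2t)}$,
  \begin{equation*}
    \sum_j\phi_j^{2t}\preceq n(2t/m)^t+\sqrt{t\ell n}\le2\sqrt{t\ell n}.
  \end{equation*}
  Therefore $\pE F\le\delta\,\pE W+\eta$.
\end{itemize}

Let $X=\|T\|$ in case (a) and $X=\pE T$ in case (b).
In either case, \eqref{eq:WT} and \eqref{eq:TW} now give $X\le2\delta(2X+8\theta)+50\ell^2+\eta$.
As $4\delta\le1/2$,
\begin{equation*}
  \pE T\le X\le32\delta\theta+2(50\ell^2+\eta)=0.42\,\theta/\ell .
\end{equation*}
But $\pE T$ is the average of $|\bar y^a\setminus R(a)|$ over the pivots, with weights $\bar z_a/m$.
\end{proof}

\subsection{Replacing a vector by an intersection of files}

\begin{definition}
Given $\bar y\in[0,1]^n$, let $V$ be the set of reference files $b$ with $|\bar y\setminus x_b|\le\theta/(2\ell)$.
The \emph{chain} of $\bar y$ is the sequence $c_0,\dotsc,c_\ell$ with $c_0=[n]$ and $c_{j+1}=c_j\cap x_b$,
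where $b\in V$ is chosen at each step to maximize $|c_j\setminus x_b|$.
If $V$ is empty, the chain consists of $c_0$ alone.
\end{definition}

\begin{lemma}
\label{lem:chain}
Suppose that the entries of $\bar y\in[0,1]^n$ sum to $s$, and that $|\bar y\setminus R_i|\le\theta/(2\ell)$ for some dialect $i$.
Then the chain of $\bar y$ contains a set $c$ with $\score(c,x)\ge s-\theta$ for every $x\supseteq R_i$.
\end{lemma}
\begin{proof}
Every reference file of dialect $i$ belongs to $V$.
Each step of the chain discards messages of total $\bar y$-weight at most $\theta/(2\ell)$.
Hence $e_j=|c_j|-s+\theta/2$ is nonnegative for all $j\le\ell$, and $e_0\le2n$.
Let $d_j=e_j-e_{j+1}=\max_{b\in V}|c_j\setminus x_b|$, which is an integer.
If we had $d_j>e_j/12$ for all $j<\ell$, then
\begin{equation*}
  1\le d_{\ell-1}\le e_{\ell-1}\le2n(11/12)^{\ell-1}<1 .
\end{equation*}
So there is a $j<\ell$ with $d_j\le e_j/12$.

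By (E1), some reference file $b$ of dialect $i$ was not used to form $c_j$.
By (E4), $\frac38|c_j\setminus R_i|-\ell^2\le|c_j\setminus x_b|\le d_j$.
Thus for every $x\supseteq R_i$,
\begin{equation*}
  \score(c_j,x)\ge|c_j|-4|c_j\setminus R_i|\ge|c_j|-\tfrac{32}3(d_j+\ell^2)\ge|c_j|-e_j-11\ell^2=s-\theta/2-11\ell^2 .
\end{equation*}
This is at least $s-\theta$, because $\theta\ge1000\ell^3$.
\end{proof}

\subsection{The greedy algorithm}

\begin{enumerate}
\item Start with an empty list $L$.
\item For each level $s=n,n-1,\dotsc,0$, do the following.
  Call a search file $a$ \emph{active} if $\score(c,x_a)<s-\theta$ for every $c\in L$, and let $S$ be the set of active files.
  While $\cB(S,s)$ has a pseudo-expectation:
  \begin{enumerate}
  \item Compute one, and add the chain of $\bar y^a$ to $L$ for every pivot $a$.
  \item Recompute $S$, and abort if it has not changed.
  \end{enumerate}
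\item Record the vote of every search file in $L$.
\item Repeat Steps 1--3 with the search and reference files exchanged.
\item Select a maximal collection of the $2N$ votes whose pairwise distances exceed $38\theta$.
  Assign to each file the selected set nearest to its own vote.
\end{enumerate}

\begin{proof}(of Theorem \ref{thm:main})
An inactive file stays inactive as $L$ grows and $s$ decreases.
Step 2 therefore solves at most $N+n+2$ programs, which gives the running time.
With probability at least $1-1/(nN)$, events (E1)--(E4) hold for both choices of the search files.
Assume that they do.
By (E4), every set that ever enters $L$ is $\ell^2$-typical for every search file, whichever pivot produced it.

We claim that level $s$ finishes without aborting,
and that afterwards each $R_i$ with $|R_i|\ge s$ is within $3\theta$ of a member of $L$.
Proceed by downward induction on $s$.

First, every file $a$ that is active during level $s$ has $|R(a)|\le s+8\theta$.
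Indeed, if $|R(a)|>s$, then the induction hypothesis and Lemma \ref{lem:score} provide $c\in L$ with $\score(c,x_a)\ge|R(a)|-9\theta$.
Since $a$ is active, this score is less than $s-\theta$.

Lemma \ref{lem:key} thus applies to every pass through the loop.
It gives an active pivot $a$ with $|\bar y^a\setminus R(a)|\le\theta/(2\ell)$.
By Lemma \ref{lem:chain}, the chain of $\bar y^a$ makes $a$ inactive, so the algorithm does not abort.

When the loop ends, $\cB(S,s)$ has no solution.
Suppose that $|R_i|=s$.
By (E1), dialect $i$ has at least $m$ search files, and these would give a solution if they were all active.
So one of them has score at least $s-\theta$ for some $c\in L$.
By Lemma \ref{lem:score}, $|c\sd R_i|\le2\theta+8\ell^2\le3\theta$.
This proves the claim.

By the last part of Lemma \ref{lem:score}, the vote of each file $a$ is within $18\theta+8\ell^2\le19\theta$ of $R(a)$.
Two votes from the same dialect are therefore within $38\theta$ of each other, so Step 5 selects at most $k$ sets.
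By maximality, each vote is within $38\theta$ of a selected set.
Hence $|\widehat R(a)\sd R(a)|\le57\theta\le\rho$.
\end{proof}

\section{Conclusion}

Monotonicity was introduced as a convenient substitute for independence.
This paper showed that it determines the required messages of each dialect up to a logarithmic error.
It also permits their recovery from a number of files that is polylogarithmic in the number of messages,
without knowledge of the noise or of the number of dialects.
Assuming the bipartite planted clique conjecture, the exponents at which efficient recovery becomes possible are those of a single planted biclique.
It remains to find algorithms with these guarantees that are fast enough for real file collections,
and to allow required messages that are occasionally missed.

\begin{thebibliography}{99}

\bibitem{RALL}
M.~Robinson, T.~Altman, D.~Lam, and L.~W. Li, ``Unsupervised clustering of file dialects according to monotonic decompositions of mixtures,'' arXiv:2304.09082, 2023.

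\bibitem{RV}
R.~Rubinfeld and A.~Vasilyan, ``Monotone probability distributions over the Boolean cube can be learned with sublinear samples,'' in \emph{ITCS}, 2020.

\bibitem{RLAH}
M.~Robinson, L.~W. Li, C.~Anderson, and S.~Huntsman, ``Statistical detection of format dialects using the weighted Dowker complex,'' in \emph{IEEE Security and Privacy Workshops}, 2022.

\bibitem{FOS}
J.~Feldman, R.~O'Donnell, and R.~A. Servedio, ``Learning mixtures of product distributions over discrete domains,'' \emph{SIAM J. Comput.}, vol.~37, no.~5, 2008.

\bibitem{CM}
S.~Chen and A.~Moitra, ``Beyond the low-degree algorithm: mixtures of subcubes and their applications,'' in \emph{STOC}, 2019. arXiv:1803.06521.

\bibitem{CSV}
M.~Charikar, J.~Steinhardt, and G.~Valiant, ``Learning from untrusted data,'' in \emph{STOC}, 2017. arXiv:1611.02315.

\bibitem{HL}
S.~B. Hopkins and J.~Li, ``Mixture models, robustness, and sum of squares proofs,'' in \emph{STOC}, 2018.

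\bibitem{KSS}
P.~K. Kothari, J.~Steinhardt, and D.~Steurer, ``Robust moment estimation and improved clustering via sum of squares,'' in \emph{STOC}, 2018.

\bibitem{FK}
U.~Feige and J.~Kilian, ``Heuristics for semirandom graph problems,'' \emph{J. Comput. Syst. Sci.}, vol.~63, no.~4, 2001.

\bibitem{BKS}
R.-D. Buhai, P.~K. Kothari, and D.~Steurer, ``Algorithms approaching the threshold for semi-random planted clique,'' in \emph{STOC}, 2023. arXiv:2212.05619.

\bibitem{GRS}
A.~G\"obel, J.~Ruff, and L.~Schiller, ``Robust algorithms for finding cliques in random intersection graphs via sum-of-squares,'' arXiv:2511.20376, 2025.

\bibitem{Ames}
B.~P.~W. Ames, ``Guaranteed clustering and biclustering via semidefinite programming,'' arXiv:1202.3663, 2012.

\bibitem{DKKPP}
I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, A.~Pensia, and T.~Pittas, ``Robust sparse mean estimation via sum of squares,'' in \emph{COLT}, 2022.

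\bibitem{LW}
N.~Littlestone and M.~K. Warmuth, ``Relating data compression and learnability,'' manuscript, 1986.

\bibitem{KKK}
S.~Karmalkar, A.~R. Klivans, and P.~K. Kothari, ``List-decodable linear regression,'' in \emph{NeurIPS}, 2019.

\bibitem{RY}
P.~Raghavendra and M.~Yau, ``List decodable learning via sum of squares,'' in \emph{SODA}, 2020.

\bibitem{DKS}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{FOCS}, 2017.

\bibitem{ALWZ}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, no.~3, 2021.

\bibitem{FGRVX}
V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao, ``Statistical algorithms and a lower bound for detecting planted cliques,'' \emph{J. ACM}, vol.~64, no.~2, 2017.

\bibitem{BB}
M.~Brennan and G.~Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{COLT}, 2020. arXiv:2005.08099.

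\bibitem{DF}
P.~Diaconis and D.~Freedman, ``Finite exchangeable sequences,'' \emph{Ann. Probab.}, vol.~8, no.~4, 1980.

\bibitem{FKP}
N.~Fleming, P.~Kothari, and T.~Pitassi, ``Semialgebraic proofs and efficient algorithm design,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~14, 2019.

\bibitem{OD}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\end{thebibliography}

\section{Appendix}
\label{sec:appendix}

This appendix proves the two sides of the tradeoff between accuracy and running time.

\subsection{Recovering one dialect among arbitrary files}

Write $P=w\mu+(1-w)P'$, let $R$ be the required set of $\mu$, and put $\rho=Ctw^{-1/t}$.
Note that $\rho\ge C(1+\ln(1/w))$, because $te^{u/t}\ge t+u$.

Draw $N=\lceil C_1^tw^{-3}\ln(n/w)\rceil$ files, and let $m=\lceil wN/2\rceil$ as before.
For a large constant $C_1$, the following holds with probability at least $1-w/20$.
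At least $m$ files come from $\mu$,
and the vectors $A_a$ of the first $m$ of them satisfy the conclusion of Lemma \ref{lem:moment} with $h=192^{-2t}wm/8$.
Call this set of $m$ files $G$, and assume the event from now on.

\begin{lemma}
\label{lem:refine}
Suppose that $r\ge\rho$ and $|c\sd R|\le r$.
Add the equation $|y\sd c|=|R\sd c|$ to $\cB([N],|R|)$, and let $\pE$ minimize $\sum_a\bar z_a^2$ among its pseudo-expectations.
Choose a pivot $a$ with probability $\bar z_a/m$.
Then with probability at least $w/4$, the set $\{j:\bar y^a_j\ge1/2\}$ is within $r/24$ of $R$.
\end{lemma}
\begin{proof}
The pair $(R,G)$ solves the system.
Mixing $\pE$ with evaluation at this solution cannot decrease the objective, so
\begin{equation}
  \label{eq:overlap}
  \sum_{a\in G}\bar z_a\ge\sum_a\bar z_a^2\ge m^2/N\ge wm/2 .
\end{equation}

Let $v_j=y_j$ for $j\notin R$ and $v_j=0$ otherwise, and let $D=\sum_jv_j=|y\setminus R|$.
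Then $0\preceq D\preceq|y\sd c|+|c\sd R|\preceq2r$.
As in Lemma \ref{lem:key}, $z_aD\equiv z_a\ip{A_a}{v}$ for $a\in G$.
Lemma \ref{lem:moment} gives
\begin{equation*}
  \sum_{a\in G}z_aD^{2t}\preceq\sum_{a\in G}\ip{A_a}{v}^{2t}\preceq m(4tr)^t+h(2r)^{2t}\le\frac{wm}4\Bigl(\frac r{96}\Bigr)^{2t},
\end{equation*}
where the last step holds if $C\ge32\cdot96^2$.

For a pivot $a$, let $d_a=|\bar y^a\setminus R|=\pE[z_aD]/\bar z_a$.
Multiplying \eqref{eq:tangent} by $z_a$, with $p=D$ and $q=d_a$, shows that $\bar z_ad_a^{2t}\le\pE[z_aD^{2t}]$.
So the pivots in $G$ with $d_a>r/96$ have total $\bar z$-weight at most $wm/4$.
By \eqref{eq:overlap}, the chosen pivot has $d_a\le r/96$ with probability at least $w/4$.
The entries of $\bar y^a$ sum to $|R|$, so $|\bar y^a\sd R|=2d_a$.
Rounding at $1/2$ at most doubles this distance.
\end{proof}

\begin{proof}(of Theorem \ref{thm:robust})
Let $J\ge0$ be least with $2^J\rho\ge n$, and start with the list $\{\emptyset\}$.
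We perform one round for each $r=2^J\rho,\dotsc,4\rho,2\rho$.
It turns a list with a member within $r$ of $R$ into a list with a member within $r/2$.
Put $B_r=\lceil8w^{-1}\ln(r/w)\rceil$.
\begin{enumerate}
\item For each $c$ in the list, try all of the at most $(2r+1)^2$ values of $(|R|,|R\sd c|)$ that are compatible with $|R\sd c|\le r$.
  Whenever the relaxation in Lemma \ref{lem:refine} is feasible, draw $B_r$ independent pivots and round them.
  Let $L'$ be the collection of all sets obtained.
\item Draw $B_r$ new files. Their votes in $L'$ form the new list.
\end{enumerate}
By Lemma \ref{lem:refine}, $L'$ has a member within $r/24$ of $R$, except with probability $e^{-wB_r/4}\le(w/r)^2$.
Except with probability $(w/r)^2$, one of the new files comes from $\mu$.
The first such file is independent of $L'$.
By Lemma \ref{lem:score}, except with probability $(w/r)^2$, its vote is within
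\begin{equation*}
  r/4+8\ln\bigl(|L'|\,r^2/w^2\bigr)
\end{equation*}
of $R$.
Now $|L'|\le B_{2r}(2r+1)^2B_r=(r/w)^{O(1)}$ and $r\ge C(1+\ln(1/w))$, so this distance is at most $r/2$ for large $C$.

The failure probabilities $3(w/r)^2$ sum to less than $w/20$.
The final list has at most $B_{2\rho}=O(w^{-1}\ln(1/w))$ members, one of which is within $\rho$ of $R$.
The votes use $O(w^{-1}\ln^2(n/w))$ files in all.
Since $t\le1+\ln(1/w)$, we have $N=(n/w)^{O(1)}$, and the running time is $(n/w)^{O(t)}$.
\end{proof}

\subsection{Hiding a dialect from statistical queries}

We hide one dialect by adjusting the noise of another, so that any $2t$ messages look independent.
Let $\pi$ be the distribution in which messages occur independently with probability $1/3$.
The functions $\chi_S(x)=\prod_{j\in S}\bigl((3x_j-1)/\sqrt2\bigr)$ form an orthonormal basis of $L^2(\pi)$, and $|\chi_S|\le2^{|S|/2}$.

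\begin{lemma}
\label{lem:hide}
Suppose that $2t\le d\le tw^{-1/t}/700$ and $|R|=d$.
There is a mixture $P_R$ of a dialect of weight $w$ with required set $R$ and a dialect with empty required set, such that
$\E_{P_R}\chi_S=0$ whenever $S\not\subseteq R$ or $1\le|S|\le2t$.
\end{lemma}
\begin{proof}
Let $q$ be a polynomial of degree at most $2t$ in the messages of $R$, and take norms with respect to $\pi$.
Hypercontractivity \cite[Thm.~10.21]{OD} gives $\|q\|_4\le(3^{3/4})^{2t}\|q\|_2\le9^t\|q\|_2$.
By H\"older's inequality $\|q\|_2^2\le\|q\|_1^{2/3}\|q\|_4^{4/3}$, and so $\|q\|_2\le81^t\|q\|_1$.
Expanding $q$ in the basis $\chi_S$ bounds its value at the pattern $R$:
\begin{equation*}
  |q(R)|\le\Bigl(\sum_{j\le2t}\binom dj2^j\Bigr)^{1/2}\|q\|_2\le(ed/t)^t\|q\|_2\le(81ed/t)^t\|q\|_1\le\frac{\|q\|_1}{3w}.
\end{equation*}
By the Hahn--Banach theorem, there is a function $g$ of the messages in $R$ with $|g|\le1/3$ and $\E_\pi[gq]=-wq(R)$ for all such $q$.

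Let $\pi_R$ be $\pi$ conditioned on $x\supseteq R$, which is a dialect with required set $R$.
Define
\begin{equation*}
  P_R=w\pi_R+(1+g)\pi .
\end{equation*}
The second term has mass $1-w$.
It is monotonic decreasing, since adding a message halves $\pi$ and at most doubles $1+g$.
Under $P_R$, the messages outside $R$ have their distribution under $\pi$ and are independent of those in $R$.
This handles $S\not\subseteq R$, and the choice of $g$ handles the remaining sets.
\end{proof}

\begin{proof}(of Theorem \ref{thm:sq})
Let $\kappa=2d^2/n\le1/4$, and choose $R$ uniformly among the sets of size $d$.
Fix a query $f=\sum_S\hat f(S)\chi_S$.
A set of size $j$ lies in $R$ with probability at most $(d/n)^j$,
and $\sum_{|S|=j}|\hat f(S)|\le n^{j/2}$ by Parseval's identity.
Lemma \ref{lem:hide} therefore gives
\begin{equation*}
  \E_R\bigl|\E_{P_R}f-\E_\pi f\bigr|\le\sum_{j>2t}2^{j/2}(d/n)^jn^{j/2}=\sum_{j>2t}\kappa^{j/2}\le\kappa^t .
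\end{equation*}

Fix the random choices of the algorithm, and answer each query $f$ by $\E_\pi f$.
The resulting queries and outputs do not depend on $R$.
By Markov's inequality, all the answers are valid for $P_R$ except with probability $Q\kappa^t/\tau$.

A fixed output $c$ is within $d/4$ of $R$ only if $|c|\le5d/4$ and $|c\cap R|\ge3d/4$.
Since $d\ge2t$, this has probability at most
\begin{equation*}
  2^d\bigl(5d/(4n)\bigr)^{3d/4}\le(4d/n)^{3d/4}\le\kappa^t .
\end{equation*}
Against an oracle that answers $\E_\pi f$ whenever this is valid,
the algorithm thus succeeds with probability at most $(Q/\tau+Q')\kappa^t$.
This must be at least $1/2$.
\end{proof}

\end{document}
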